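\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\hT}{\hat{T}}
\newcommand{\md}{\bmod}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A Single-Link Bound for MDS Network Codes with Worst-Case Bit Errors over Polynomial-Size Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jaggi and Li studied linear network codes in which an adversary flips a fraction $p$ of all bits sent over $E$ edges, assuming an MDS impulse response matrix. We determine how far their GV-type rate can be improved by the best choice of that matrix and of the end-to-end code. We take the min-cut $C\ge2$ fixed, the field $\F_{2^m}$ of size polynomial in $E$, symbols written in a polynomial basis, and $E\to\infty$. If $pEm\to\infty$ and $pE\to\lambda$, the best rate tends to $\alpha(2\lambda)/C$, where $\alpha$ is the classical rate function of binary codes. This is the throughput of {\it one link} that suffers all the errors. In particular the largest tolerable noise level is $(1+o(1))/(4E)$. This is a factor $(\log E)/(2C)$ above the GV-type threshold, and a factor $4C$ below the Plotkin-type bound of Wang and Jaggi. The converse holds for every MDS matrix, and combines a submodular minimization with the polynomial Freiman--Ruzsa theorem. Examples show that neither the restriction on the field size nor the one on the basis can be dropped.
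\end{abstract}

\section{Introduction}
Alice sends packets to Bob through a network whose relays form linear combinations over $\F_{2^m}$. An adversary who sees everything may flip a fraction $p$ of the bits carried by the $E$ edges, and only Bob corrects errors. How much noise can they survive, if they may also choose the relays' coefficients?

Wang, Jaggi and Li~\cite{WJL} introduced this model. They require the $C\times E$ matrix that carries errors to Bob to be {\it MDS}, meaning that any $C$ of its columns are independent, where $C$ is the min-cut. They give a Gilbert--Varshamov-type (GV-type) rate $1-\frac EC H(2p)$, and a Hamming-type upper bound $1-\frac EC H(p)$ for $p<C/(2Em)$. Wang and Jaggi~\cite{WJ} added an Elias--Bassalygo-type bound in a similar range, and a Plotkin-type bound which for $E\ge2C$ vanishes at $p=\frac CE(1-\frac CE)$. One can also apply classical bounds to a single cut, in the manner of~\cite{RK}, and this rules out $p>C/(4E)$. Two gaps remain.

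The first concerns the rate. In the Hamming-type bound the MDS property is used to tell error patterns apart, and that argument stops at $C/2$ flips per column of the received matrix. It does not say whether a well-chosen matrix could keep a rate near $1/2$ at much higher noise.

The second concerns the noise threshold. The GV-type rate vanishes near $p=C/(2E\log(E/C))$, far below $C/(4E)$.

We close both gaps for fixed $C$ and large $E$, when the field has size polynomial in $E$ and is written in a polynomial basis. Polynomial size is the usual regime, since $2^m\ge E^{C+1}$ already makes a random matrix MDS with high probability. We show that a large constant number of flips per column forces the rate down to about $1/C$, for {\it every} MDS matrix. From there on the network is no better than a single link exposed to the entire error budget, and so the threshold is $(1+o(1))/(4E)$. A simple scheme attains these bounds. Plain routing over $C$ disjoint paths has rate near $1$ at low noise and threshold $C/(4E)$, so the MDS requirement costs a factor $C$ in both respects. As a complement we show that for $C=2,3$ the Hamming-type rate is achievable to first order.

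The main tool is a structure theorem for the transform metric of~\cite{WJL}: a ball of bounded radius nearly fills a hyperplane over $\F_{2^m}$. This is a statement about bit weights in the cosets of an MDS code, whereas work such as~\cite{DMP} treats symbol weights. Its proof uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT}, and the monotonicity of submodular minimizers, an idea due to Topkis~\cite{Top}. The principle that entropy grows under addition unless a subspace obstructs it is developed in~\cite{GMT,GGMT,CZ}. The new step is to turn the obstructing binary subspace into a subspace over $\F_{2^m}$, where the MDS property applies.

\section{Model}
\subsection{Network model}
As in~\cite{WJL}, the network is a directed acyclic multigraph with $E$ edges and min-cut $C\ge2$. The source has $C$ outgoing edges and the sink has $C$ incoming edges. Each edge carries $n$ symbols of $F=\F_{2^m}$, with $m\ge2$. Our upper bounds concern one sink that knows all the coefficients, so they also hold for multicast and for non-coherent codes.

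\subsection{Code model}
Logarithms are binary. We write $H$ both for Shannon entropy and for the binary entropy function.

\noindent{\bf Symbols and bits:}
The field is $F=\F_2(\xi)$, where $\xi$ is a root of an arbitrary irreducible polynomial of degree $m$. The bits of a symbol are its coordinates in the {\it polynomial basis} $1,\xi,\dots,\xi^{m-1}$. This standard choice is in force everywhere except in Claim~\ref{cl:basis}.

\noindent{\bf Channel:}
The source sends $X\in F^{C\times n}$ and the sink receives
$$Y=TX+\hT Z.$$
The noise $Z\in F^{E\times n}$ has at most $t=\lfloor pEmn\rfloor$ nonzero bits. The {\it impulse response matrix} $\hT$ has columns $v_1,\dots,v_E$ in $G=F^C$, and $T$ is an invertible submatrix of it. We identify a codeword $X$ with $TX$.

We put $k=Cm$. Unless $F$ is mentioned, subspaces and dimensions are over $\F_2$, so $\dim G=k$.

\noindent{\bf Impulse response matrix:}
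Our upper bounds need less than the MDS property. We assume that, for some integer $\mu<E$, every $\mu$ columns of $\hT$ span $G$ over $F$. An MDS matrix has $\mu=C$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\max\Big\{C,\ \frac{Cm}{\log(E/\mu)}\Big\}.
\end{equation}
For MDS matrices with $C$ fixed and $2^m\le E^{O(1)}$, the parameter $\Gamma$ is bounded.

\noindent{\bf Performance of code:}
A codebook $\mathcal X$ is {\it good} if it corrects every admissible $Z$. Its rate is $\log|\mathcal X|/(Cmn)$. Let $R(\hT,p)$ be the limit superior, as $n\to\infty$, of the largest rate of a good codebook.

Likewise, let $\alpha(\delta)$ be the limit superior of the largest rate of a binary code of length $N$ and Hamming distance at least $\delta N$. The function $\alpha$ is continuous~\cite{Man}, and $\alpha(0)=1$. By the classical GV and Plotkin bounds, $\alpha(\delta)>0$ exactly when $\delta<1/2$.

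\subsection{Toy Example}
Join a source, two relays and a sink in series by bundles of $C$, $E-2C$ and $C$ parallel edges, where $E\ge3C$. Every MDS matrix occurs on this network, up to an invertible map at the sink. Indeed, normalize the last $C$ columns to be the identity. The second relay can then produce any middle columns. These span $G$, so the first relay can produce any first $C$ columns.

Let $E=2^m$ be large, and let $x=pEm$ be the average number of flips per column.

\noindent{\it Earlier bounds:} The GV-type rate is about $1-2x/C$ and vanishes at $x=C/2$. The upper bounds quoted above leave room for a rate of about $1/2$ whenever $C/2\le x\ll m$, and for a positive rate up to $x=Cm/4$.

\noindent{\it Our bounds:} The best rate over MDS matrices is $1/C+o(1)$ for $1\ll x\ll m$. It vanishes at $x=(1/4+o(1))m$.

\section{Transform Metric}
Flipping bit $j$ of a symbol on edge $e$ adds the {\it flip vector} $\xi^jv_e$ to one column of $Y$, where $0\le j<m$.

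\begin{definition}
For $y\in G$, let $\|y\|$ be the least number of flip vectors with sum $y$. The norm of a matrix is the sum of the norms of its columns.
\end{definition}

The transform distance of~\cite{WJL} is $\|Y-Y'\|$. A codebook is good exactly when its minimum distance is at least $2t+1$.

We first need a criterion for a sum of random vectors to fill a space. For independent random variables $A,B$ in a finite binary vector space, put
$$d[A;B]=H(A+B)-\tfrac12H(A)-\tfrac12H(B).$$
The entropic polynomial Freiman--Ruzsa theorem~\cite[Theorem 1.8]{GGMT} provides a subspace $K$ such that
\begin{equation}\label{eq:pfr}
d[A;U_K]+d[B;U_K]\le11\,d[A;B],
\end{equation}
where $U_K$ is uniform on $K$ and independent of $A$ and $B$.

Call a random vector $A$ in a space $V$ {\it $\delta$-spread} if
$$H(A\md V')\ge\delta\dim(V/V')\quad\text{for all subspaces }V'\subseteq V.$$

\begin{lemma}\label{lem:grow}
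Let $\delta,\theta\in(0,1)$, and let $A$ be $\delta$-spread in $V$. For some $N\le(2/(\delta\theta))^8$, the sum of $N$ independent copies of $A$ has entropy at least $(1-\theta)\dim V$.
\end{lemma}

\pf Fix a quotient of $V$, of dimension $D$. Let $B,B'$ be independent copies of the image of $A$ in it. Put $h=H(B)$ and $\Delta=H(B+B')-h=d[B;B']$.

Take $K$ from~\eqref{eq:pfr}, and put $a=H(B\md K)$ and $b=\dim K$. Since $H(B+U_K)=a+b$, inequality~\eqref{eq:pfr} reads
$$2a+b-h\le11\Delta.$$
As $h\le a+b$, this gives $a\le11\Delta$. Spreadness gives $\delta(D-b)\le a$. Hence
\begin{align*}
\delta(D-h)&\le a+\delta(b-h)\\
&\le(1-\delta)a+\delta(11\Delta-a)\le11\Delta.
\end{align*}
Using $h\ge\delta D$, we obtain
$$H(B+B')\ge h+\tfrac{\delta}{11}(D-h)\ge\delta'D,\quad \delta'=\delta+\tfrac{\delta(1-\delta)}{11}.$$
The quotient was arbitrary, so the sum of two copies of $A$ is $\delta'$-spread. Moreover
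$$\frac{\delta'}{1-\delta'}=\frac{12-\delta}{11-\delta}\cdot\frac{\delta}{1-\delta}\ge\frac{12}{11}\cdot\frac{\delta}{1-\delta},$$
and $(12/11)^8>2$. After $8\lceil\log(1/(\delta\theta))\rceil$ doublings this ratio is at least $1/\theta$, and the sum is $(1-\theta)$-spread.
\epf

We can now prove the structure theorem.

\begin{lemma}\label{lem:hyper}
Let $\theta\in(0,1)$ and $s=4(2\Gamma/\theta^2)^8$. After renumbering the edges, $v_1,\dots,v_C$ are independent over $F$, and the hyperplane
$$W=\mathrm{span}_F\{v_1+v_2,\dots,v_1+v_C\}$$
contains a set $S$ of at least $2^{-2\theta k}|W|$ vectors of norm at most $s$.
\end{lemma}

\pf Let $v=v_e$ for a uniformly random edge $e$. For an integer $j$ and a subspace $A\subseteq G$, put
$$h_j(A)=H(\xi^jv\md A).$$
This function is nonincreasing in $A$, and $h_{j+1}(\xi A)=h_j(A)$. It is also submodular:
$$h_j(A\cap B)+h_j(A+B)\le h_j(A)+h_j(B).$$
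To see this, note that the class modulo $A\cap B$ is equivalent to the pair of classes modulo $A$ and $B$, while the class modulo $A+B$ is a function of either one.

\noindent{\it Step 1: A subspace for each interval of bit positions.}
Let $\Lambda=\theta m/\Gamma$. For a finite interval $I$ of integers, define
$$\Phi_I(A)=\Lambda\dim A+\sum_{j\in I}h_j(A).$$
This function is submodular, so a sum of minimizers is a minimizer. Let $V_I$ be the largest minimizer. We claim that
\begin{equation}\label{eq:mono}
V_{I+1}=\xi V_I,\qquad V_I\subseteq V_{I'}\ \text{ if }I\subseteq I'.
\end{equation}
The first statement follows from $\Phi_{I+1}(\xi A)=\Phi_I(A)$. For the second, put $A=V_I$ and $B=V_{I'}$. Monotonicity of the $h_j$, submodularity, and minimality of $A$ give in turn
\begin{align*}
\Phi_{I'}(A+B)-\Phi_{I'}(B)&\le\Phi_I(A+B)-\Phi_I(B)\\
&\le\Phi_I(A)-\Phi_I(A\cap B)\le0.
\end{align*}
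So $A+B$ minimizes $\Phi_{I'}$, and therefore $A\subseteq B$.

\noindent{\it Step 2: Passing to a subspace over $F$.}
Put $r=\lceil\theta m\rceil$, $U=V_{[0,r)}$ and $V=V_{[0,m)}$. Let
$$W'=U+\xi U+\dots+\xi^{m-1}U,$$
which is the $F$-span of $U$. By~\eqref{eq:mono}, $\xi^iU\subseteq V$ for $0\le i\le m-r$.

Let $d_i=\dim(U+\dots+\xi^{i-1}U)$, with $d_0=0$. The increment
$$d_{i+1}-d_i=\dim U-\dim\big(U\cap(\xi^{-1}U+\dots+\xi^{-i}U)\big)$$
is nonincreasing in $i$. Hence
$$\dim(W'\cap V)\ge d_{m-r+1}\ge\tfrac{m-r+1}{m}\,d_m\ge(1-\theta)\dim W'.$$
So $W'\cap V$ has codimension at most $\theta k$ in $W'$.

\noindent{\it Step 3: Finding the hyperplane.}
Comparing $U$ with $G$ gives
$$\sum_{0\le j<r}h_j(U)\le\Phi_{[0,r)}(U)\le\Phi_{[0,r)}(G)=\Lambda k.$$
Thus some $j$ has $h_j(U)\le\Lambda k/r\le Cm/\Gamma\le\log(E/\mu)$. Since $W'$ contains $U$ and is invariant under $\xi$,
$$H(v\md W')=h_j(W')\le\log(E/\mu).$$
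Some coset of $W'$ therefore has probability at least $\mu/E$, that is, it contains $v_e$ for at least $\mu$ edges. These columns span $G$ over $F$. Choose a basis $v_1,\dots,v_C$ among them. Their differences lie in $W'$, so $W\subseteq W'$. By Step 2,
\begin{equation}\label{eq:codim}
\dim(W\cap V)\ge\dim W-\theta k.
\end{equation}

\noindent{\it Step 4: Filling $V$ with short vectors.}
Choose $J$ uniformly from $\{0,\dots,m-1\}$, independently of $v$. Given $J$ and the class of $\xi^Jv$ modulo $V$, let $v'$ be a conditionally independent copy of $v$. Then
$$A=\xi^J(v+v')$$
lies in $V$ and has norm at most $2$. For every subspace $V'\subseteq V$,
\begin{align*}
H(A\md V')&\ge H(\xi^Jv\md V'\mid J,v')\\
&=H(\xi^Jv\md V'\mid J,\ \xi^Jv\md V)\\
&=\frac1m\sum_{j=0}^{m-1}\big(h_j(V')-h_j(V)\big)\\
&\ge\frac{\Lambda}{m}\dim(V/V').
\end{align*}
The last line is the inequality $\Phi_{[0,m)}(V')\ge\Phi_{[0,m)}(V)$. So $A$ is $(\theta/\Gamma)$-spread in $V$.

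Apply Lemma~\ref{lem:grow}, and let $S_0\subseteq V$ be the support of the resulting sum. It has density at least $2^{-\theta k}$ in $V$, and its elements have norm at most $2(2\Gamma/\theta^2)^8=s/2$.

Some coset of $W\cap V$ in $V$ meets $S_0$ with density at least $2^{-\theta k}$. Translate this intersection by one of its own elements. The result is a set $S\subseteq W\cap V$ of vectors of norm at most $s$. By~\eqref{eq:codim}, $|S|\ge2^{-2\theta k}|W|$.
\epf

\section{Main results}
Subsection~\ref{sec:upper} derives two upper bounds from Lemma~\ref{lem:hyper}. Both hold for every matrix satisfying the assumption of Section II, and for every codebook. Subsection~\ref{sec:lower} gives codes that match them, and treats low noise for $C=2,3$. Subsection~\ref{sec:scale} examines the hypotheses. We have not tried to optimize the constants.

\subsection{Single-link upper bounds}\label{sec:upper}

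\begin{theorem}\label{thm:rate}
Let $\varepsilon\in(0,1)$. If $pEm\ge4(8\Gamma/\varepsilon^2)^8$, then
$$R(\hT,p)\le\frac1C+\varepsilon.$$
\end{theorem}

\pf Apply Lemma~\ref{lem:hyper} with $\theta=\varepsilon/2$, so that $s\le pEm$. Every matrix whose columns all lie in $S$ has norm at most $t$. The translates of $S^n$ by the words of a good codebook $\mathcal X$ are therefore disjoint. Since $|S|\ge2^{k-m-\varepsilon k}$, we get $|\mathcal X|\le2^{(m+\varepsilon k)n}$.
\epf

To find the threshold we must reach every vector of $W$, and not only a dense subset.

\begin{theorem}\label{thm:link}
Let $\varepsilon\in(0,1)$ and $m\ge(10\Gamma/\varepsilon)^{40}$. If $2pE\ge\varepsilon$, then
$$R(\hT,p)\le\frac{\alpha(2pE-\varepsilon)}{C}.$$
In particular, $R(\hT,p)=0$ for $p\ge(1+2\varepsilon)/(4E)$.
\end{theorem}

\pf Apply Lemma~\ref{lem:hyper} with $\theta=(\varepsilon/(12C))^2$. The vectors $\xi^j(v_1+v_i)$, for $0\le j<m$ and $2\le i\le C$, form a binary basis of $W$. Each has norm at most $2$. Use this basis to identify $W$ with a Hamming cube, whose dimension is less than $k$.

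Let $g$ be the Hamming distance from a uniform point of $W$ to $S$, and let $\bar g$ be its mean. By the bounded differences inequality~\cite{McD}, each of the events $g\le\bar g-u$ and $g\ge\bar g+u$ has probability at most $e^{-2u^2/k}$.

Taking $u=\bar g$ in the first event gives $2^{-2\theta k}\le e^{-2\bar g^2/k}$, so $\bar g\le k\sqrt\theta$. Taking $u=\sqrt k$ in the second shows that more than half of $W$ has norm at most $s+2k\sqrt\theta+2\sqrt k$. Every element of $W$ is a sum of two elements of this majority. Hence
$$\rho:=\max_{w\in W}\|w\|\le2s+4k\sqrt\theta+4\sqrt k.$$

The middle term equals $\varepsilon m/3$. Since $C\le\Gamma$, we have
$$6s/\varepsilon\le24\,(2\cdot12^4)^8\,\Gamma^{40}\varepsilon^{-33}<m,$$
and also $144C/\varepsilon^2<m$. So each of the other two terms is less than $\varepsilon m/3$, and $\rho<\varepsilon m$.

Every $y\in G$ has a unique expression $y=w+\pi(y)v_1$ with $w\in W$ and $\pi(y)\in F$. Flipping bits on edge $1$ shows that
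$$\|y\|\le\rho+\mathrm{wt}(\pi(y)),$$
where $\mathrm{wt}$ counts nonzero bits. Apply $\pi$ to each column of each word of a good codebook. Distinct codewords become binary strings of length $mn$, at Hamming distance at least $2t+1-\rho n$. For large $n$ this exceeds $(2pE-\varepsilon)mn$. So $\pi$ is injective on the codebook, and its image is a binary code with that distance.
\epf

\subsection{Matching codes}\label{sec:lower}
\subsubsection{High noise}
The upper bounds are met by using a single received packet.

\begin{theorem}\label{thm:ach}
The columns of any MDS matrix can be multiplied by nonzero scalars so that the resulting MDS matrix $\hT$ satisfies
$$R(\hT,p)\ge\frac{\alpha(2pE)}{C}\quad\text{for all }p.$$
\end{theorem}

\pf Scale the columns so that the first row has entries in $\{0,1\}$. The first row of $\hT Z$ is then a bitwise sum of rows of $Z$, and has at most $t$ nonzero bits. Place a word of a binary code of length $mn$ and distance $2t+1$ in the first row of $TX$, and zeros in the other rows. The bound follows from the continuity of $\alpha$.
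\epf

Let $R^*$ be the maximum of $R(\hT,p)$ over all $C\times E$ MDS matrices. Such matrices exist for $C\le E\le2^m$, by the Vandermonde construction.

\begin{corollary}\label{cor:main}
Fix $C\ge2$ and $a\ge1$, and let $E\to\infty$ with $E\le2^m\le E^a$.
\begin{enumerate}
\item If $pEm\to\infty$ and $pE\to\lambda\in[0,\infty)$, then $R^*\to\alpha(2\lambda)/C$.
\item The supremum of those $p$ for which $R^*>0$ is $(1+o(1))/(4E)$.
\end{enumerate}
\end{corollary}

\pf Here $\Gamma$ is bounded and $m\to\infty$, so $\varepsilon$ may be taken arbitrarily small. For the upper bound in the first part, use Theorem~\ref{thm:rate} if $\lambda=0$, and Theorem~\ref{thm:link} if $\lambda>0$. Theorem~\ref{thm:ach} gives the lower bound, and $\alpha$ is continuous. The second part follows from Theorems~\ref{thm:link} and~\ref{thm:ach}, since $\alpha$ is positive exactly on $[0,1/2)$.
\epf

\subsubsection{Low noise}
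We use the greedy argument of~\cite{WJL} in the following form. If each matrix in a set $\mathcal S$ has at most $D$ members of $\mathcal S$ within distance $2t$, itself included, then $\mathcal S$ contains a good codebook of size at least $|\mathcal S|/D$.

For $C\le3$, one can replace $H(2p)$ by $H(p)$ in the GV-type rate at a small cost. The reason is that squaring is additive, which is also what halves the redundancy of binary BCH codes.

\begin{theorem}\label{thm:low}
Let $C\in\{2,3\}$, let $E$ be a power of two with $C\le E\le2^m$, and let $pE\le1/4$. Some MDS matrix satisfies
$$R(\hT,p)\ge1-\frac ECH(p)-\frac{H(2pE)}{C}.$$
\end{theorem}

\pf Let $A\subseteq F$ be a subspace of size $E$. Take the columns $(1,a,a^2)$ for $a\in A$, omitting the last coordinate if $C=2$. Fix a binary code of length $mn$, distance $2t+1$ and size at least $2^{(1-H(2pE))mn}$. Let $\mathcal S$ consist of all matrices whose first row lies in this code.

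Suppose that two members of $\mathcal S$ differ by at most $2t$ flips. Their first rows must agree. So each bit position $j$ of each column is flipped on an even number of edges. Pair these flips. A pair adds $\xi^j(0,b,b^2)$ to that column, for some $b\in A$. The difference is thus a sum of at most $t$ matrices from a fixed list of $Emn$, and takes at most $2^{H(p)Emn}$ values. The greedy argument completes the proof.
\epf

For fixed $x=pEm>0$ and $2^m\le E^{O(1)}$, the last term is $o(\frac ECH(p))$ as $E\to\infty$. So the Hamming-type redundancy is achieved to first order.

For $C=2$ and $E=2^m$, this completes the picture. When $x\le1$, one flip in each of the first $t$ columns produces $(Em)^t$ distinct errors, for any MDS matrix. Hence $R^*\le1-x/2$ in that range. Monotonicity in $x$ and Theorems~\ref{thm:ach} and~\ref{thm:low} then give $R^*\to\max\{1-x/2,\,1/2\}$ for every fixed $x>0$.

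\subsection{Scale of Parameters}\label{sec:scale}
The rates in~\cite{WJL} depend neither on $m$ nor on the basis. The best achievable rate depends on both.

First, the bound $1/C$ fails over very large fields. The example uses shifts as coefficients, as array codes do~\cite{BR}.

\begin{claim}\label{cl:field}
If $E\ge C$, $m\ge CE$ and $pE\le1/4$, some MDS matrix satisfies
$$R(\hT,p)\ge1-H(2pE)-CE/m.$$
\end{claim}

\pf Take the Vandermonde columns $(1,\xi^e,\dots,\xi^{(C-1)e})$ for $0\le e<E$. Let $U$ be the span of $\xi^m,\dots,\xi^{m+CE-1}$. Each entry of a flip vector either has a single nonzero bit or lies in $U$. Hence any $2t$ flips add a matrix with entries in $U$, plus a matrix with at most $2Ct$ nonzero bits. There are at most $2^{C^2En+H(2pE)Cmn}$ such sums. Apply the greedy argument to the set of all matrices.
\epf

Second, the bound fails over fields of polynomial size if the symbols are written differently.

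\begin{claim}\label{cl:basis}
Let $C\le E\le2^m$, $b=\lceil\log E\rceil$ and $u=\lceil\log m\rceil$. There are an MDS matrix and a binary basis of $F$ such that, with bits defined by this basis,
$$R(\hT,p)\ge1-\frac{Cb+1}{m}-3pEu.$$
\end{claim}

\pf Take a Vandermonde matrix whose evaluation points are distinct polynomials in $\xi$ of degree less than $b$. Its entries are polynomials in $\xi$ of degree less than $Cb$. Let $U$ be the span of the $\xi^i$ with $0\le i<Cb$.

Let $g_1,g_2,\dots$ be the irreducible factors of $z^{2^u}-z$ over $\F_2$. There are at most $2^u$ of them, and each has degree at most $u<m$, so none vanishes at $\xi$. Their degrees sum to $2^u\ge m$. By partial fractions, the elements $\xi^i/g_l(\xi)$ with $0\le i<\deg g_l$ span $F$. Choose the basis from among them.

Divide by $g_l$ with remainder. Every flip vector is then an element of $U^C$, plus a vector of $C$ remainders divided by $g_l(\xi)$. There are at most $M=2^{(C+1)u}$ vectors of the latter kind. So the number of sums of at most $2t$ flips is at most
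$$2^{C^2bn}\sum_{i\le2t}\binom{Mn}{i}\le2^{C^2bn}M^{2t}e^{n}.$$
The greedy argument gives the claim, since $2(C+1)/C\le3$ and $\log e\le C$.
\epf

For example, let $m\approx a\log E$ with $a$ a large constant, and let $1\ll pEm\ll m/\log m$. The matrix of Claim~\ref{cl:basis} supports rate $1-C/a-o(1)$ in the new basis. By Theorem~\ref{thm:rate}, the same matrix supports at most $1/C+o(1)$ in every polynomial basis.

\section{Conclusion}
For a fixed min-cut and a field of polynomial size in a polynomial basis, the best MDS network code behaves asymptotically like a single link once the number of flips per column is large. The GV-type noise threshold of~\cite{WJL} can then be raised by a factor $(1+o(1))(\log E)/(2C)$, and no further. Over the same range of noise, the remaining uncertainty in the rate is that of the classical function $\alpha$. We have not determined the best rate at a bounded number of flips per column for general $C$, nor the smallest field size at which the bound $1/C$ fails.

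\end{document}
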